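# Which Clique Chain Does Randomized Edge Augmentation Build in a Sparse Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the network obtained by scanning the missing edges of a graph in random order and keeping each one that preserves prescribed distances to leaders. Abbas, Shabbir, Jaleel and Koutsoukos proposed this algorithm to improve robustness while retaining a bound on strong structural controllability (SSC). For one node pair, its output is a clique chain. We determine the asymptotic size of every clique, with high probability, when the pair is at a fixed distance $k\ge4$ in a connected $n$-node network of maximum degree $o(n^{1/(k-2)})$. To first order, the sizes are independent of the network, and their exponents are given by Wallis-type products. As a consequence, the output has asymptotically the same Kirchhoff index as the complete graph. For bounded degree and $k\ge5$, no augmentation with the maximum number of edges has this property. Finally, for bounded degree and any fixed number of leaders, we show that one run adds a $1-o(1)$ fraction of the optimal number of edges, with high probability, if the preserved distances are $o(\log n)$. This can fail at logarithmic distances.

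## I. Introduction

Controllability and robustness place competing demands on the topology of a network of agents. Extra links help the network to reject noise, as measured by the Kirchhoff index $K_f$. They also shorten distances to the leaders, and these distances certify how much of the network is strong structurally controllable [3].

Abbas, Shabbir, Jaleel and Koutsoukos [1] address this conflict by adding as many edges as possible while preserving the distances in one certificate. For a single node pair, they show that every optimal solution is a clique chain. They also give a randomized algorithm, which tries the missing edges in a random order and performs well in their experiments.

For a single pair, that algorithm also ends in a clique chain. We ask *which* clique chain. This matters because chains with nearly equal numbers of edges can differ greatly in robustness. Our main contributions, all holding with high probability for connected networks, are:

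- For a pair at a fixed distance $k\ge4$ and maximum degree $o(n^{1/(k-2)})$, we find all clique sizes to within a factor $1+o(1)$. For $i<\lfloor k/2\rfloor$, the clique at distance $i$ from either end has order $n^{1-\beta_i}$, where
$$\beta_i=\frac{k-3}{k-2}\cdot\frac{k-5}{k-4}\cdots\frac{k-2i-1}{k-2i},\qquad \beta_0=1. \tag{1}$$

- Under the same assumptions, the output has $K_f=1+o(1)$, which is asymptotically the least possible value. Its algebraic connectivity has order $n^{1/(k-2)}$. For bounded degree and $k\ge5$, every densest augmentation has bounded algebraic connectivity and $K_f\ge1+\Omega(1)$. Thus, the output is more robust than the optimum that the algorithm was designed to approximate.

- For bounded degree, a fixed number of leaders and preserved distances $o(\log n)$, one run is a $(1-o(1))$-approximation. For every $c>0$, this fails on some bounded-degree networks with preserved distances at most $c\log n$.

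The earlier analysis of the algorithm, in [1] and for directed networks in [2], bounds the probability of obtaining an $\alpha$-approximation. That bound becomes informative after about $(T/\tau)^{\alpha\tau}$ runs, where $T$ is the number of individually admissible edges and $\tau$ is the optimum. It does not describe the output. Extremal clique chains of a given diameter are studied for the number of edges in [6], and for robustness in [4], [5]. Our subject is the chain selected at random.

The algorithm is a constrained random graph process. Such processes are well studied for degree constraints and forbidden subgraphs [8]–[10]. The closest work we know is by Logan, Molloy and Prałat [7], who keep special vertices in different components. That corresponds to infinite distance, and with two special vertices it ends in one clique containing almost all nodes and one small clique. We have not found an earlier description of the outcome at finite distance. We use the standard martingale approach to fluid limits [11], applied on a sequence of separate time scales.

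Section II states the problem and collects tools. Section III treats a node pair, and Section IV treats several leaders. Section V applies the results to specific networks, and Section VI concludes.

## II. Preliminaries and Problem Description

### A. Notations

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, maximum degree $\Delta$ and distance function $d_G$. Its Laplacian eigenvalues, with unit weights, are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le n$. The *algebraic connectivity* is $\lambda_2$. In a noncomplete graph it is at most the minimum degree [12]. As in [1], we put $K_f=\sum_{j\ge2}1/\lambda_j$. Hence $K_f\ge 1-1/n$, with equality for the complete graph.

A *clique chain* has nonempty levels $V_0,\dots,V_k$ of sizes $n_0,\dots,n_k$. Two nodes are adjacent exactly when their levels differ by at most one.

Asymptotic statements refer to a sequence of networks with $n\to\infty$. We write $x\sim y$ for $x=(1+o(1))y$, and *whp* for "with probability tending to one". Throughout,
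$$\omega=(\log n)^2,\qquad \varepsilon=\omega^{-2}.$$

### B. A Distance-Based Bound on SSC

Given $m$ leaders, each node has a vector of $m$ distances to them. A sequence of such vectors is *pseudo-monotonically increasing* (PMI) if each vector has a coordinate in which it is strictly smaller than all later vectors. Under Laplacian dynamics with any positive edge weights, the controllable subspace has dimension at least the length of any PMI sequence [3].

Fix a PMI sequence with node set $\bar V$. Its *depth* $k$ is the largest distance between a leader and a node of $\bar V$. Its length is at most $m(k+1)$, since vectors that use the same coordinate have distinct entries there.

A supergraph of $G$ on $V$ is *feasible* if it preserves all distances between leaders and $\bar V$. Suppose that there is one leader $a$, and that $\bar V$ is a shortest path from $a$ to $b$. Then feasibility just means preserving $d_G(a,b)=k$. We call this the *node pair case*.

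### C. Problem Description

The randomized algorithm [1, Algorithm 2] scans the missing edges in a uniformly random order, and adds each one that leaves the graph feasible. Denote its output by $H$.

**Problem.** Determine the typical structure, density and robustness of $H$.

A rejected edge can never become admissible later, so $H$ is a maximal feasible graph.

**Fact 2.1.** *Let $H$ be a maximal feasible graph, and put $f_\ell(v)=\min\{d_H(\ell,v),k\}$. Distinct nodes $u,v$ are adjacent in $H$ if and only if $|f_\ell(u)-f_\ell(v)|\le1$ for every leader $\ell$. In the node pair case with $k\ge2$, $H$ is a clique chain with $V_0=\{a\}$ and $V_k=\{b\}$.*

*Proof:* The argument is essentially that of [1, Theorem 3.1]. The graph defined by the stated rule contains $H$. It is feasible, because $f_\ell$ changes by at most one along its edges. Hence it equals $H$. In the node pair case, a node of $V_k\setminus\{b\}$ could be moved to $V_{k-1}$, contradicting maximality. ∎

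### D. Continuous Time and Basic Estimates

Give every pair of nodes an independent Poisson clock of rate one. When its clock rings, a missing edge is added if the graph stays feasible. Only first rings matter, so the final graph has the law of $H$.

Let $H_t$ be the graph at time $t$, and let $R_t$ be the graph of all pairs that have rung. Then $H_t\subseteq G\cup R_t$, and $R_t$ is an Erdős–Rényi graph with edge probability $1-e^{-t}$. Write $\Gamma_t(S)$ for the set of nodes outside $S$ that have an $R_t$-neighbor in $S$.

**Lemma 2.2.** *Whp, for all $t\in[\omega^7/n,1]$ and all sets $S$ with $1\le |S|\le n/\omega^7$,*
$$|\Gamma_t(S)|=(1\pm\varepsilon)\,n\,(1-e^{-t|S|}).$$
*In particular, at these times $H_t$ has maximum degree at most $\Delta+(1+\varepsilon)nt$.*

*Proof:* For fixed $t$ and $S$, the count is binomial with mean $(n-|S|)(1-e^{-t|S|})\ge |S|\omega^7/4$. By Chernoff's bound, a relative deviation of $\varepsilon/4$ has probability at most $2\exp(-|S|\omega^3/192)$. Take a union bound over the at most $n^{|S|}$ sets of each size, and over a geometric grid of $O(\omega^3)$ times with ratio at most $1+\varepsilon/4$. The count is monotone in $t$, and $1-e^{-t|S|}$ changes by a factor of at most $1+\varepsilon/4$ between consecutive grid points. ∎

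Because the lemma covers all sets, it applies to sets chosen by the process.

**Lemma 2.3.** *Let $1\le r<d_G(u,v)$, and fix times $\tau_1,\dots,\tau_r$. The expected number of $u$–$v$ paths of length $r$ whose $j$th edge lies in $G\cup R_{\tau_j}$ for every $j$ is at most*
$$\frac rn\prod_{j=1}^r(\Delta+n\tau_j).$$

*Proof:* Such a path has an edge outside $G$, say in position $j_0$. Enumerate its nodes from both ends toward this edge. Position $j\ne j_0$ contributes a factor of at most $\Delta+n\tau_j$. Position $j_0$ has both endpoints determined, and contributes at most $\tau_{j_0}$. Sum over $j_0$. ∎

**Lemma 2.4.** *Suppose that a connected graph is partitioned into $Q$ classes, and that all nodes of a class $C$ have the same closed neighborhood $N[C]$. Then*
$$K_f\le\sum_C\frac{|C|}{|N[C]|}+\frac Q{\lambda_2}.$$

*Proof:* Vectors supported on $C$ with sum zero are eigenvectors with eigenvalue $|N[C]|$. The orthogonal complement of all these vectors is the $Q$-dimensional space of vectors that are constant on classes. It contributes at most $Q/\lambda_2$. ∎

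## III. Randomized Edge Augmentation for a Node Pair

### A. Sizes of the Cliques

For an integer $p\ge2$, let $\varphi_p$ solve
$$\varphi_p'(s)=\exp\big(-s^{p-1}\varphi_p(s)\big),\qquad\varphi_p(0)=0. \tag{2}$$
This function increases, and $\varphi_p'(s)\le e^{-s\varphi_p(1)}$ for $s\ge1$. It therefore has a finite positive limit $\kappa_p$.

Put $h=\lfloor k/2\rfloor$ and $\mu_0=1$. For $1\le i<h$, define
$$q_i=(n/\mu_{i-1})^{1/(k-2i)},\qquad \mu_i=\kappa_{k-2i}\,\mu_{i-1}\,q_i. \tag{3}$$
By induction, $\mu_i$ is a positive constant times $n^{1-\beta_i}$, with $\beta_i$ as in (1).

**Theorem 3.1.** *Fix $k\ge4$. In the node pair case, suppose that $\Delta=o(n^{1/(k-2)})$. Then whp the levels of $H$ satisfy*
$$n_i\sim n_{k-i}\sim\mu_i\qquad(0\le i<h).$$
*Moreover, $n_h\sim n$ if $k$ is even, and $n_h\sim n_{h+1}\sim n/2$ if $k$ is odd.*

The hypothesis cannot be relaxed to $\Delta=O(n^{1/(k-2)})$, because $n_1$ is at least the degree of $a$ in $G$.

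*Example.* The exponents $\lim\log n_i/\log n$ for small $k$ are as follows.

| $k$ | exponents of $n_0,\dots,n_k$ |
|---|---|
| 4 | 0, 1/2, 1, 1/2, 0 |
| 5 | 0, 1/3, 1, 1, 1/3, 0 |
| 6 | 0, 1/4, 5/8, 1, 5/8, 1/4, 0 |
| 7 | 0, 1/5, 7/15, 1, 1, 7/15, 1/5, 0 |
| 8 | 0, 1/6, 3/8, 11/16, 1, 11/16, 3/8, 1/6, 0 |

Multiplying the inequalities $\frac{p-2}p\le(\frac{p-1}p)^2\le\frac{p-1}{p+1}$ over $p=k-2,k-4,\dots,k-2i$ gives
$$\frac{k-2i-2}{k-2}\le\beta_i^2\le\frac{k-2i-1}{k-1}. \tag{4}$$
Thus, as $k$ grows, the exponent at relative position $z=i/k$ approaches $1-\sqrt{|1-2z|}$.

### B. Clique Chain Formation

Let $A_j$ and $B_j$ be the balls of radius $j$ around $a$ and $b$ in $H_t$. Let $X_j$ and $Y_j$ be the corresponding spheres. We omit $t$ when it is clear.

The balls only grow, and $A_i\cap B_{k-1-i}=\emptyset$ at all times. Hence $A_i$ stops changing once $A_i\cup B_{k-1-i}=V$. We show that this happens for $i=1,2,\dots$ in turn, at times of order $q_i/n$ up to a logarithmic factor. Each statement below has a mirror image with $a$ and $b$ exchanged.

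**Lemma 3.2.** *Let $0\le j\le k-2$, $w\in Y_j$ and $v\notin B_{j+1}$. Then $H_t+vw$ is feasible if and only if $v\notin A_{k-2-j}$. Consequently,*
$$\Gamma_t(Y_j)\setminus A_{k-2-j}\ \subseteq\ B_{j+1}\ \subseteq\ B_j\cup\Gamma_t(Y_j)\cup N_G(Y_j), \tag{5}$$
*where $N_G$ denotes the neighborhood in $G$.*

*Proof:* With distances taken in $H_t$, the new distance from $a$ to $b$ is
$$\min\{k,\ d(a,v)+1+j,\ d(a,w)+1+d(v,b)\}.$$
The last term is at least $(k-j)+1+(j+2)>k$. The middle term gives the criterion.

An edge that is admissible at time $t$ was admissible at all earlier times. If it has rung, it is therefore present. This proves the first inclusion. The second follows from $H_t\subseteq G\cup R_t$. ∎

Set $t_i=q_i/n$, $T_i=\omega t_i$ and $T_0=0$. With $p=k-2i$, the exponent of $n$ in $q_{i+1}$ is $(p-1)/(p-2)$ times that in $q_i$. For large $n$ we thus have
$$n^{1/(k-2)}\le q_i\le\sqrt n,\qquad \Delta=o(q_i),\qquad T_{i-1}\le t_i/\omega .$$

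**Proposition 3.3.** *Under the assumptions of Theorem 3.1, let $1\le i<h$. Whp, at time $T_i$,*
$$A_i\cup B_{k-1-i}=B_i\cup A_{k-1-i}=V\qquad\text{and}\qquad |A_i|\sim|B_i|\sim\mu_i.$$

*Proof:* We use induction on $i$. We may assume the conclusion for all smaller indices, an event determined by time $T_{i-1}$. On this event, for $0\le g<i$, the balls $A_g,B_g$ are constant after $T_g$, and $|X_{i-1}|\sim|Y_{i-1}|\sim\mu_{i-1}$. We use Lemma 2.2 freely.

Write
$$p=k-2i,\qquad q=q_i,\qquad M=\mu_{i-1}q,\qquad\text{so that}\quad Mq^{p-1}=n.$$
For $s\in[1/\omega,\omega]$ and $t=st_i$, define
$$x(s)=\frac{|A_i|}M,\qquad y(s)=\frac{|B_i|}M,\qquad U=V\setminus(A_i\cup B_{k-1-i}),\qquad u(s)=\frac{|U|}n.$$
Since $nt=sq$, the degree bound gives, uniformly in $s$,
$$x(s),\,y(s)\le(1+o(1))s+o(1). \tag{6}$$

*Step 1: rejections remove few nodes from (5).* We claim that whp, for all these $t$ and all $i\le j\le k-2-i$,
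$$|\Gamma_t(Y_j)\cap A_{k-2-j}|\le2\omega^kM. \tag{7}$$

Call an $a$–$b$ path *timely* if:

- its length is between $2i+1$ and $k-1$;
- all its edges lie in $G\cup R_{T_i}$;
- for each $1\le g<i$, its $g$th edge from either end lies in $G\cup R_{T_g}$.

This definition involves only the clocks. By Lemma 2.3, the expected number of timely paths is
$$O\!\left(\frac{\omega^{k-1}(q_1\cdots q_{i-1})^2q^{p+1}}n\right)=O\!\left(\frac{\omega^{k-1}\mu_{i-1}^2q^{p+1}}n\right)=O(\omega^{k-1}M).$$
By Markov's inequality, whp there are at most $\omega^kM$ of them.

Let $v\notin A_{i-1}$ belong to the set in (7), and let $w\in Y_j$ be an $R_t$-neighbor of $v$. Take shortest paths in $H_t$ from $a$ to $v$ and from $w$ to $b$. They are disjoint, since $A_{k-2-j}\cap B_j=\emptyset$. Together with $vw$, they form a path of length between $2i+1$ and $k-1$.

For $1\le g<i$, the spheres $X_g$ and $X_{g-1}$ are constant after $T_g$. So every node of $X_g$ has an $H_{T_g}$-neighbor in $X_{g-1}$, and likewise at the other end. We can therefore choose the path to be timely. For a given $j$, the path determines $v$. Adding $|A_{i-1}|\le M$ for the excluded nodes proves (7).

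*Step 2: the size of $U$.* Fix $\eta>0$, and consider any $s$ with $y=y(s)\ge\eta$. By (6), $s\ge\eta/2$ and $y\le2\omega$. We claim that, uniformly over such $s$,
$$|B_j|\sim|Y_j|\sim yM(sq)^{j-i}\qquad(i\le j\le k-2-i). \tag{8}$$

For $j=i$, this holds because $|B_{i-1}|=o(M)$. The sizes in (8) are $O(\omega^kn/q)$, so Lemma 2.2 applies to them. Suppose (8) holds for some $j<k-2-i$. Then $t|Y_j|=O(\omega^k/q)=o(1)$, and hence
$$|\Gamma_t(Y_j)|\sim sq|Y_j|=\Omega(Mq).$$
The loss in (7) is negligible compared with $sq|Y_j|$, and so are $|B_j|$ and $\Delta|Y_j|$. Now (5) gives (8) for $j+1$.

Take $j=k-2-i$. Then $t|Y_j|\sim ys^{p-1}$. By (5), $\Gamma_t(Y_j)$ is disjoint from $U$. Lemma 2.2 gives
$$u(s)\le\exp(-\eta s^{p-1}/2)+\varepsilon\qquad\text{whenever }y(s)\ge\eta. \tag{9}$$

Next, for every fixed $s_0\ge1$, we claim that
$$\sup_{1/\omega\le s\le s_0}\big|u(s)-\exp(-y(s)s^{p-1})\big|=o(1). \tag{10}$$
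Suppose first that $y\ge\eta$. By (5), the nodes in neither $U$ nor $\Gamma_t(Y_j)$ lie in $A_i\cup B_j\cup N_G(Y_j)$. This set has size $O(\Delta n/q)=o(n)$, so Lemma 2.2 gives the estimate.

If $y<\eta$, the degree bound gives $|B_{k-1-i}|\le\eta(3s_0)^{p-1}n$. Both terms in (10) are then within $\eta(3s_0)^{p-1}+o(1)$ of one. Since $\eta$ is arbitrary, (10) follows.

*Step 3: the differential equation.* After $T_{i-1}$, a node can enter $A_i$ only through a new edge to the fixed set $X_{i-1}$. By Lemma 3.2, this edge is accepted exactly when the node is in $U$. Thus $|A_i|$ has unit jumps at rate $|X_{i-1}||U|$.

Conditionally on the history up to $T_{i-1}$, we obtain
$$x(s)=x(1/\omega)+\rho\int_{1/\omega}^su(\sigma)\,d\sigma+W(s). \tag{11}$$
Here $\rho=|X_{i-1}|/\mu_{i-1}\sim1$, and $W$ is a martingale with $\mathbb E\,W(\omega)^2\le\rho\omega/M=o(1)$. By Doob's inequality, $\sup|W|=o(1)$ whp.

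Combining (6), (10), (11) and their mirror images gives, uniformly for $s\le s_0$,
$$x(s)=\int_{1/\omega}^se^{-y(\sigma)\sigma^{p-1}}d\sigma+o(1),\qquad y(s)=\int_{1/\omega}^se^{-x(\sigma)\sigma^{p-1}}d\sigma+o(1).$$
By (2), the error $\xi=|x-\varphi_p|+|y-\varphi_p|$ satisfies
$$\xi(s)\le o(1)+s_0^{p-1}\int_{1/\omega}^s\xi(\sigma)\,d\sigma .$$
Gronwall's inequality gives $\xi=o(1)$ on $[1/\omega,s_0]$.

Now take $\eta=\varphi_p(1)/2$. As $y$ is nondecreasing, whp $y(s)\ge\eta$ for all $s\ge1$. By (9) and (11),
$$0\le x(\omega)-x(s_0)\le2\int_{s_0}^\infty e^{-\eta\sigma^{p-1}/2}\,d\sigma+2\varepsilon\omega+o(1).$$
Let $n\to\infty$ and then $s_0\to\infty$. It follows that $x(\omega)\to\kappa_p$ in probability. Hence whp $|A_i(T_i)|\sim\kappa_pM=\mu_i$, and likewise for $B_i$.

*Step 4: $U$ becomes empty.* By (8), whp throughout $[t_i,T_i]$,
$$|Y_{k-2-i}|\ge\tfrac\eta2Mq^{p-2}=\frac{\eta}{2t_i}.$$
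Let $\tau$ be the first time from $t_i$ onward at which this inequality fails. By Lemma 3.2, every edge from $U$ to $Y_{k-2-i}$ is admissible, and adding it removes its endpoint from $U$ permanently.

Between $t_i$ and $\tau$, each node of $U$ therefore leaves at rate at least $\eta/(2t_i)$. For every $v$,
$$\Pr\big(v\in U(T_i),\ \tau>T_i\big)\le e^{-\eta(\omega-1)/2}=o(1/n).$$
Thus $U(T_i)=\emptyset$ whp. The mirror image completes the induction. ∎

*Proof of Theorem 3.1:* In the final chain, $V_i=X_i$ and $V_{k-i}=Y_i$. Since $\mu_{i-1}=o(\mu_i)$, Proposition 3.3 gives their sizes for $i<h$. These levels contain $o(n)$ nodes in total, which settles even $k$.

Let $k=2h+1$. At time $T_{h-1}$, the degree bound gives
$$|A_h|+|B_h|=O(\omega\mu_{h-1}q_{h-1})=O(\omega n/q_{h-1})=o(n).$$
For every other node $v$, consider the first later ring between $v$ and the fixed set $X_{h-1}\cup Y_{h-1}$. Until that ring, $v$ stays outside $A_h\cup B_h$. The edge is therefore accepted, by Lemma 3.2. It places $v$ in $V_h$ with probability
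$$\frac{|X_{h-1}|}{|X_{h-1}|+|Y_{h-1}|}\sim\frac12,$$
and in $V_{h+1}$ otherwise. Distinct nodes use disjoint sets of clocks, so the law of large numbers completes the proof. ∎

### C. Density and Robustness

**Theorem 3.4.** *Under the assumptions of Theorem 3.1, whp:*

1. *The number of edges missing from $H$ is asymptotic to $(2+\kappa_2^2)\,n\mu_{h-2}$ for even $k$, and to $n\mu_{h-1}$ for odd $k$.*
2. *$\lambda_2(H)\sim\kappa_{k-2}\,n^{1/(k-2)}$ and $K_f(H)=1+o(1)$.*

*If also $k\ge5$ and $\Delta$ is bounded, then every feasible graph $H^*$ with the maximum number of edges misses $O(n)$ edges, and satisfies $\lambda_2(H^*)=O(1)$ and $K_f(H^*)\ge1+\Omega(1)$.*

*Proof:* The number of missing edges is $\sum_{j\ge i+2}n_in_j$. For odd $k$, the leading terms are $n_{h-1}n_{h+1}$ and $n_hn_{h+2}$. For even $k$, they are $n_{h-2}n_h$, $n_hn_{h+2}$ and $n_{h-1}n_{h+1}$, and (3) gives $\mu_{h-1}^2=\kappa_2^2n\mu_{h-2}$. This proves the first statement.

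For the second, $\lambda_2\le n_1\sim\mu_1$, since $a$ has degree $n_1$. For a lower bound, use the decomposition in Lemma 2.4 with the levels as classes. The eigenvalues supported within levels are $n_{i-1}+n_i+n_{i+1}\ge(1-o(1))\mu_1$.

Now let $z$ have sum zero and take the constant value $z_i$ on $V_i$. Split its energy $\sum_jn_jn_{j+1}(z_j-z_{j+1})^2$ into the parts $\mathcal E^-$ with $j<h$ and $\mathcal E^+$ with $j\ge h$. By Cauchy–Schwarz,
$$\|z\|^2\le\sum_in_i(z_i-z_h)^2\le\mathcal E^-\sum_{j<h}\frac{n_0+\dots+n_j}{n_jn_{j+1}}+\mathcal E^+\sum_{h\le j<k}\frac{n_{j+1}+\dots+n_k}{n_jn_{j+1}}.$$
By Theorem 3.1, both sums on the right are asymptotic to $1/\mu_1$. Hence $\lambda_2\sim\mu_1$.

In Lemma 2.4, the one or two middle levels contribute $1+o(1)$ together, and all other terms are $o(1)$. So $K_f(H)=1+o(1)$.

Finally, let $\Delta$ be bounded, and put
$$f(v)=\max\{\min\{d_G(a,v),h\},\ k-d_G(b,v)\}.$$
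This function changes by at most one along edges of $G$, with $f(a)=0$ and $f(b)=k$. It equals $h$ at all but $O(1)$ nodes. Its level sets therefore define a feasible chain missing at most $Cn$ edges, for a constant $C$. The same bound holds for $H^*$.

By Fact 2.1, $H^*$ is a clique chain. Its largest level has at least $n/(k+1)$ nodes. As $k\ge5$, this level is at distance at least two from $V_1$ or from $V_{k-1}$. So $a$ or $b$ has degree at most $C'=C(k+1)$. Consequently $\lambda_2(H^*)\le C'$ and $K_f(H^*)\ge1/C'+(n-2)/n$. ∎

By (4), the output misses $\Theta(n^{2-\beta})$ edges, where $1/(k-2)\le\beta^2\le3/(k-1)$. For large $k$, this is far more than the $O(n)$ that suffice at bounded degree. In return, all degrees tend to infinity, whereas a densest chain retains a bottleneck at one end.

## IV. Randomized Edge Augmentation with Several Leaders

With several leaders we do not determine the exact structure, but we still obtain density and robustness guarantees. Here the depth may grow with $n$.

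### A. Analysis of a Single Run

**Theorem 4.1.** *Fix the number $m$ of leaders. Suppose that the PMI sequence has depth $k\ge1$ and that $\Delta^k=n^{o(1)}$. Then whp $H$ contains a clique on $n-O(n^{1-1/(4k)})=n-o(n)$ nodes. In particular, the algorithm adds a $1-o(1)$ fraction of the optimal number of edges. If also $k=o(\log n/\log\log n)$, then whp $K_f(H)=1+o(1)$.*

*Proof:* Put $q=n^{1/(2k)}$, $t=q/n$ and $r=\lceil2n/\sqrt q\rceil$. Since $\Delta\ge2$, the hypothesis implies $k=o(\log n)$. Also $q\to\infty$, and $\Delta\le q$ for large $n$.

At most $m^2(k+1)$ distances must be preserved. By Lemma 2.3, the expected number of paths in $G\cup R_t$ that shorten one of them is at most
$$m^2(k+1)k^2(2q)^k/n=n^{-1/2+o(1)}.$$
So whp nothing is rejected by time $t$, and $R_t\subseteq H$.

The probability that some two disjoint $r$-sets have no $R_t$-edge between them is at most $3^ne^{-tr^2}\le(3e^{-4})^n$. Assume that there are no such sets.

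For a leader $\ell$, let $j$ be least such that at least $r$ nodes have $f_\ell\le j$. Then fewer than $r$ nodes have $f_\ell<j$, and fewer than $r$ have $f_\ell\ge j+2$. Discard both groups for every leader. By Fact 2.1, the remaining nodes form a clique, and there are at least $n-2mr$ of them. Since $G$ has $o(n^2)$ edges, the approximation claim follows.

Under the additional hypothesis, $q$ grows faster than every power of $\log n$. Classify the nodes by their vectors $(f_\ell)_\ell$. There are $Q\le(k+1)^m=o(\sqrt q)$ classes, and Lemma 2.4 applies by Fact 2.1.

A class with $|C|\ge r$ has $|N[C]|>n-r$. Such classes contribute at most $n/(n-r)=1+o(1)$ in total. For a smaller class, Lemma 2.2 gives $|N[C]|\ge\frac14\min\{n,q|C|\}$. Each such class contributes $O(q^{-1/2})$.

Finally, an Erdős–Rényi graph with edge probability $\pi$ has $\lambda_2>n\pi/2$, except with probability at most $n(2/e)^{n\pi/4}$ [13, Section 5.3]. Thus whp $\lambda_2(H)\ge\lambda_2(R_t)\ge q/4$, and $Q/\lambda_2(H)=o(1)$. ∎

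### B. Failure at Logarithmic Depth

For bounded degree, the first hypothesis of Theorem 4.1 says that $k=o(\log n)$. No fixed multiple of $\log n$ suffices for all degree bounds.

**Proposition 4.2.** *For every integer $d\ge2$, there are networks with $\Delta=d+1$, one leader, and a longest PMI sequence of depth at most $2\log n/\log d$, on which whp the algorithm adds $\Omega(n^2)$ fewer edges than the optimum.*

*Proof:* Take two complete $d$-ary trees of depth $h\ge2$, rooted at $a$ and $b$, and identify their $N=d^h$ leaves in pairs. Attach one pendant node to each identified leaf. Then $2N\le n\le4N$ and $k=2h$. The node $b$ is farthest from the leader $a$, so a shortest $a$–$b$ path gives a longest PMI sequence.

Every tree node lies on a shortest $a$–$b$ path, so its level is fixed. A pendant node in level $h$ is adjacent to $N(1+2/d)$ tree nodes. In level $h\pm1$, it is adjacent to only $N(1+1/d+1/d^2)$ of them. Placing all pendant nodes in level $h$ is feasible and makes them pairwise adjacent. Each pendant node placed elsewhere therefore costs at least $N(d-1)/d^2$ edges.

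For a pendant node $v$, let $F_v$ be the event that its neighborhood in $R_{1/n}$ is nonempty and consists of tree nodes of level $h-2$. On this event, the first ring at $v$ occurs while $d(a,v)=d(v,b)=h+1$. The edge is accepted, and $v$ ends in level $h-1$.

We have $\Pr(F_v)\ge e^{-1}(1-e^{-1/(4d^2)})$. For distinct pendant nodes, $\Pr(F_v\cap F_w)=e^{1/n}\Pr(F_v)\Pr(F_w)$. By Chebyshev's inequality, whp $\Omega(N)$ of these events occur. ∎

## V. Evaluation on Specific Networks

Both evaluations below are analytic.

*Erdős–Rényi networks.* Fix $k\ge4$ and $1/k<\theta<1/(k-1)$, and let $G$ have edge probability $n^{\theta-1}$. Whp $\Delta\le2n^\theta$, and the diameter is $k$ [14]. Since $\Delta^{k-1}=o(n)$, every node has eccentricity $k$. For any single leader, a shortest path to a farthest node thus gives a *longest* PMI sequence, and Theorem 3.1 applies to it. To first order, the clique sizes are the same for all $\theta$ in this interval.

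*A tree.* Fix $k\ge5$. Take an $a$–$b$ path of length $k$, and attach a path containing all remaining nodes at distance $h$ from $a$. In a maximal feasible graph, each of these remaining nodes is adjacent to exactly three nodes of the $a$–$b$ path. A solution $H^*$ is therefore densest exactly when they all lie within two consecutive levels.

The other $k-1$ levels are singletons. So $H^*$ has a pendant path with $r\ge(k-1)/2$ nodes. These nodes have effective resistance at least $0,1,\dots,r-1$ to every node outside that path. Since $nK_f$ is the sum of all pairwise effective resistances [4],
$$K_f(H^*)\ge\frac{(k-1)(k-3)}8-o(1).$$
In contrast, $K_f(H)=1+o(1)$ whp. Maximizing the number of edges exactly can thus give a Kirchhoff index $\Omega(k^2)$ times larger than adding edges in a random order.

## VI. Conclusion

For a pair at a fixed distance $k\ge4$ and maximum degree $o(n^{1/(k-2)})$, randomized edge augmentation builds its clique chain from the two ends inward. The resulting sizes are given by (2) and (3), whatever the initial network. The chain has an asymptotically minimal Kirchhoff index, which the densest chains do not have when the degree is bounded and $k\ge5$.

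We leave open the exact structure for several leaders and for growing $k$. Extrapolating (4) suggests that, when $G$ is a path, the middle levels stop dominating at distances of order $(\log n)^2$. Our proofs do not reach that range.
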